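# Global Convergence Rates of EM Algorithms for Unicast Network Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract**

Loss rates inside a network can be estimated from end-to-end unicast measurements by maximum likelihood. Nowak and Coates proved that their EM algorithm for this problem approaches the set of global maxima, provided that all stationary points are interior. We remove this proviso: for all routes and data, the iterates from any interior starting point converge to a single maximizer. We then show that the worst-case speed depends on the choice of unobserved data. For the choice used in noisy-OR models, once edges that delivered no probe are removed, we prove an explicit $O(1/t)$ bound on the log-likelihood deficit after $t$ iterations. If at least half of the probes routed over each edge arrive and routes have at most $d$ edges, the deficit per probe from a prescribed uniform start is at most $(1+2\log 2d)/t$. This order is sharp. In contrast, the original algorithm can need exponentially many iterations, on binary trees with heavy losses, polynomially many probes, and a unique interior maximizer.

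## I. INTRODUCTION

### A. Background and Motivation

Loss tomography infers the loss rates of individual links from the fate of packets sent across a network. In the unicast method of Nowak and Coates [11], each measurement succeeds with a probability that is a product of unknown edge parameters. The maximum likelihood estimate (MLE) is computed by an EM algorithm whose unobserved data record where each lost packet was dropped. We call it the *first-drop* algorithm. Theorem 1 of [11] states that the log-likelihood is concave in the logarithms of the parameters, and that the algorithm converges to the set of global maxima if all stationary points are interior.

That theorem leaves three questions open. It does not cover estimated loss rates equal to zero. It does not show that the estimates settle when the maximizer is not unique. Most importantly, it does not bound the number of iterations.

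Theorem 1 below answers the first two questions for every interior starting point. Our main result, Theorem 2, concerns the third. It applies to the *all-edge* algorithm, a simpler EM algorithm for the same likelihood. Suppose there are $n$ probes, routes have at most $d$ edges, and every edge has carried a delivered probe, which a trivial reduction ensures. Starting from loss rates $1/(2d)$, the log-likelihood after $t$ iterations is within

$$\frac{n\,\bigl(1+\min\{\kappa,\ d\log\kappa\}\log 2d\bigr)}{t}$$

of its maximum. Here $1/\kappa\ge 1/n$ is the smallest delivery fraction among the probes routed over an edge. The bound does not involve the number of edges or any condition number, and it needs neither identifiability nor a good model fit.

Theorem 3 shows that the change of algorithm is necessary. Even in the tree model of [11], the first-drop algorithm can take exponentially many iterations from a start at which the all-edge algorithm takes polynomially many.

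### B. Related Work

The convergence proof in [11] rests on the theory of Wu [15]. Xi, Michailidis and Nair [16] studied EM estimation for more flexible probing experiments. Deng *et al.* [5] proved convergence to the MLE for multicast measurements on general topologies, under regularity conditions that hold in large samples.

The closest precedent for Theorem 2 is the inequality of Csiszár and Tusnády [3], used in emission tomography by Vardi, Shepp and Kaufman [13]. It gives a $1/t$ bound for models that are *linear* in the parameters. We borrow from that theory the use of the optimality conditions as weights in Jensen's inequality. The new ingredient is a potential built from the dilogarithm, which accommodates *products* of parameters.

Kunstner, Kumar and Schmidt [8] obtained a $1/t$ stationarity rate for EM in exponential families, and a $1/t$ likelihood bound under convexity in the natural parameters. That convexity fails here: for one route with two edges, the maximizers form a nonconvex curve in log-odds coordinates. The all-edge iteration itself is known from noisy-OR models [14] and independent cascade models [12]. We know of no earlier global bound of this kind for it.

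The proof of Theorem 1 adapts the Łojasiewicz argument of Absil, Mahony and Andrews [1]. Chen, Fan and So [2] use the same kind of change of variables to treat boundary limits of Bregman methods. Theorem 3 uses successively longer plateaus, as Du *et al.* [6] did for gradient descent on nonconvex functions. It contrasts with the principle that less missing information gives faster local convergence [10], since the first-drop algorithm has the smaller augmentation.

### C. Organization

Section II describes the model and Section III the two algorithms. Section IV proves convergence and the explicit bound. Section V constructs the slow example, and Section VI concludes. The Appendix derives asymptotic rates.

## II. PROBLEM STATEMENT AND MEASUREMENT MODEL

### A. Routes and Measurements

Each edge $e$ in a finite set has a success probability $p_e$. A *route* $R$ is a nonempty sequence of distinct edges, and every edge lies on some route. Write

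$$x_e=1-p_e,\quad u_e=-\log p_e,\quad q_R=\prod_{e\in R}p_e,\quad \ell_R=1-q_R,\quad U_R=\sum_{e\in R}u_e .$$

Of the $n_R\ge1$ independent probes on $R$, suppose that $s_R$ arrive and $f_R$ are lost. The route is *lossy* if $f_R>0$. Let $d$ be the largest route length, and put

$$n=\sum_R n_R,\qquad n_e=\sum_{R\ni e}n_R,\qquad s_e=\sum_{R\ni e}s_R .$$

Up to a constant, the negative log-likelihood is

$$F(p)=-\sum_R\bigl(s_R\log q_R+f_R\log \ell_R\bigr),\tag{1}$$

where terms with a zero count are omitted. The *deficit* is $\Delta=F-\min F$, the minimum being over the closed unit cube.

An edge is *dead* if $s_e=0$, and *live* otherwise. Setting $p_e=0$ on dead edges fits all routes through them exactly. Deleting these edges and routes therefore reduces the problem to one with only live edges.

### B. Packet Pairs

In [11], each link $i$ of a tree has an unconditional success probability $p_{i,1}$ and a conditional one $p_{i,2}$. We regard these as two edges. A single packet uses edges of the first type. A packet pair, counted when its second packet arrives, uses edges of the second type on the shared subpath and edges of the first type afterwards. The likelihood of [11] is thus a case of (1).

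In the *perfect-correlation model* of [11, Theorem 2], all $p_{i,2}$ are fixed at one. The available routes are then the downward paths from the sender or a branching vertex to a receiver.

## III. MLE AND EM ALGORITHMS

The function $F$ is convex in $u$. Put $\lambda_R=f_R/\ell_R$, with $\lambda_R=0$ if $f_R=0$. Then

$$g_e:=\frac{\partial F}{\partial u_e}=\sum_{R\ni e}G_R,\qquad G_R=s_R-\lambda_Rq_R=n_R-\lambda_R .$$

If all edges are live, a point with finite $F$ is an MLE exactly when

$$g_e\ge0\quad\text{and}\quad u_eg_e=0\qquad\text{for all }e.\tag{2}$$

### A. The Two Iterations

Let $\pi_{R,e}$ be the product of the success probabilities of the edges preceding $e$ on $R$. Given the observations, the expected number of probes reaching $e$ is

$$N_e=\sum_{R\ni e}\bigl[s_R+\lambda_R(\pi_{R,e}-q_R)\bigr].\tag{3}$$

The expected number dropped there is $x_e\sum_{R\ni e}\lambda_R\pi_{R,e}=x_e(N_e-g_e)$. Hence the first-drop algorithm is

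$$x_e^+=x_e\Bigl(1-\frac{g_e}{N_e}\Bigr).\tag{4}$$

This is the exact EM iteration defined by (7)–(8) of [11]. (The explicit formulas (9)–(10) there are printed without the normalization by $\ell_R$.)

Alternatively, let each probe make an independent Bernoulli trial at *every* edge of its route, and arrive if all trials succeed. Taking these trials as the unobserved data gives the all-edge algorithm

$$x_e^+=\frac{x_e}{n_e}\sum_{R\ni e}\lambda_R .\tag{5}$$

This is (4) with $N_e=n_e$. Each iteration takes $O(\sum_R|R|)$ operations.

### B. Basic Properties

We always start in the open cube, and we write $F_t$ and $\Delta_t$ for the values at the iterate $p^{(t)}$. Both algorithms have $s_e\le N_e\le n_e$. By induction, $x_e$ stays positive on every lossy route, and $p_e$ can vanish only at a dead edge that is last on all its routes. Consequently $N_e>0$ throughout.

Let $K(y\|z)$ be the Kullback–Leibler divergence between Bernoulli distributions. The gain in log-likelihood at an EM step is at least the gain in expected complete-data log-likelihood [4]. For both algorithms this reads

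$$F(p)-F(p^+)\ \ge\ \sum_eN_e\,K(x_e^+\|x_e).\tag{6}$$

We also use the symmetry $K(y\|z)=K(1-y\|1-z)$ and the elementary bounds

$$K(y\|z)\ge 2(y-z)^2,\qquad K(y\|z)\ge\frac{(y-z)^2}{2\max\{y,z\}},\qquad K(y\|z)\ge y\,\omega(z/y),\tag{7}$$

where $\omega(\rho)=\rho-1-\log\rho$.

## IV. ANALYSIS OF THE EM ALGORITHMS

### A. Convergence

Consider either algorithm, with dead edges allowed. Here and in the Appendix, positive constants $c,C$ may depend on the routes, the data and the start. The iterates lie in the compact set $\{F\le F_0\}$. On this set, $\ell_R\ge c$ for lossy routes and $p_e\ge c$ for live edges, so $g_e$ and $N_e$ are bounded and Lipschitz.

Substitute $p_e=\cos^2\vartheta_e$ with $\vartheta_e\in[0,\pi/2]$, and let $\Phi(\vartheta)=F(p)$. The function $\Phi$ is real analytic near the corresponding compact set. Moreover, $(\partial_e\Phi)^2=4x_eg_e^2/p_e$ if $p_e>0$, and $\partial_e\Phi=0$ otherwise.

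At a live edge, $x_e^+\le Cx_e$ and $p_e\ge c$. At a dead edge, $g_e\le0$, so $p_e^+\le p_e$ and $x_e\ge x_e^{(0)}$. Apply the second bound of (7) to $x_e$ in the first case and to $p_e$ in the second. Then (6) gives

$$F_t-F_{t+1}\ge c\,\|\nabla\Phi(\vartheta^{(t)})\|^2 .$$

The Łojasiewicz inequality [9] states that near any point $\vartheta'$ of analyticity, $|\Phi-\Phi(\vartheta')|^\beta\le C\|\nabla\Phi\|$ for some $\beta\in(0,1)$. Let $F_\infty=\lim F_t$. Covering the accumulation points by finitely many such neighborhoods, we obtain one exponent $\beta$ valid for all large $t$. If $F_t>F_\infty$, concavity of $z^{1-\beta}$ then gives

$$(F_t-F_\infty)^{1-\beta}-(F_{t+1}-F_\infty)^{1-\beta}\ge(1-\beta)\frac{F_t-F_{t+1}}{(F_t-F_\infty)^\beta}\ge c\,\|\nabla\Phi(\vartheta^{(t)})\| .$$

If $F_t=F_\infty$, the gradient is zero. The gradient norms are therefore summable. Live coordinates move by at most $C\|\nabla\Phi\|$ per step, and dead coordinates are monotone. So the trajectory has finite length and a limit $\bar p$. Bars will denote values at $\bar p$.

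By (4), $\bar x_e\bar g_e=0$. If $\bar g_e<0$, then $e$ lies on a lossy route, and $x_e^{(t)}$ is positive and eventually increasing. This gives $\bar x_e>0$, a contradiction. Hence $\bar g_e\ge0$.

At a dead edge, $\bar x_e>0$, so $0=\bar g_e=-\sum_{R\ni e}\bar\lambda_R\bar q_R$. Every route through a dead edge thus has $\bar q_R=0$ and contributes zero to both $F(\bar p)$ and $\bar g$. The remaining routes satisfy (2). Therefore $\bar p$ is an MLE.

This proves the first part of the following theorem. The second part is proved in the Appendix.

**Theorem 1.** *For any routes and data, run either algorithm from any point of the open cube.*

*(a) The sum $\sum_t\|p^{(t+1)}-p^{(t)}\|$ is finite, and the limit $\bar p$ is a global maximizer of the likelihood.*

*(b) Suppose all edges are live. Then $\bar p_e=1$ only if every MLE has $p_e=1$. Moreover, $\Delta_t=O(t^{-2})$ and $\|p^{(t)}-\bar p\|=O(t^{-1})$. Both decay geometrically if some MLE has $g_e>0$ wherever $p_e=1$, in particular if some MLE is interior. The constants depend on the routes, the data and the start.*

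### B. An Explicit Global Rate

Now consider the all-edge algorithm, with all edges live. Fix any MLE $p^*$, and mark values at $p^*$ with a star. The dilogarithm $\mathrm{Li}_2(z)=\sum_{j\ge1}z^j/j^2$ has the increasing derivative $\psi(z)=-\log(1-z)/z$. Define

$$D(y,z)=\int_y^z\log\frac{1-y}{1-\zeta}\,\frac{d\zeta}{\zeta}=\mathrm{Li}_2(z)-\mathrm{Li}_2(y)+\log(1-y)\log\frac zy ,$$

with $D(0,z)=\mathrm{Li}_2(z)$. The integral shows that $D\ge0$. Our potential is

$$V(p)=\sum_en_e\,D(x_e^*,x_e).$$

We will show that one step lowers $V$ by at least the remaining deficit. We have

$$V(p)-V(p^+)=\sum_{e:\,u_e^*>0}n_eu_e^*\log\frac{x_e^+}{x_e}+\sum_en_e\bigl[\mathrm{Li}_2(x_e)-\mathrm{Li}_2(x_e^+)\bigr].\tag{8}$$

Below, terms with a factor $f_R$ or $\lambda_R^*$ are summed over lossy routes only.

*The first sum.* If $u_e^*>0$, then (2) gives $\sum_{R\ni e}\lambda_R^*=n_e$. By (5) and Jensen's inequality,

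$$n_e\log\frac{x_e^+}{x_e}=n_e\log\sum_{R\ni e}\frac{\lambda_R^*}{n_e}\,\frac{\ell_R^*}{\ell_R}\ \ge\ \sum_{R\ni e}\lambda_R^*\log\frac{\ell_R^*}{\ell_R}.$$

Multiply by $u_e^*$ and add. Since $\lambda_R^*U_R^*=f_R\psi(\ell_R^*)$, the first sum in (8) is at least

$$\sum_Rf_R\,\psi(\ell_R^*)\log\frac{\ell_R^*}{\ell_R}.\tag{9}$$

*The second sum.* The power series gives $\mathrm{Li}_2''(y)\le 1/(1-y)\le \partial_y^2K(y\|z)$. Integrating twice from $z$ yields

$$\mathrm{Li}_2(y)-\mathrm{Li}_2(z)\le\psi(z)(y-z)+K(y\|z).$$

Take $y=x_e^+$ and $z=x_e$, and note that $n_e\psi(x_e)(x_e^+-x_e)=-u_eg_e$. Edges with $x_e=0$ contribute nothing. By (6), the second sum in (8) is at least

$$\sum_eu_eg_e-\bigl[F(p)-F(p^+)\bigr].\tag{10}$$

*Combining the bounds.* Put $\chi(z)=(1-z)\psi(z)$. Summing by routes,

$$\sum_eu_eg_e=\sum_R\bigl[s_RU_R-f_R\chi(\ell_R)\bigr],\tag{11}$$

and this expression vanishes at $p^*$ by (2). Differentiation gives the identity $z\chi'(z)=1-\psi(z)$. Because $\psi$ is increasing,

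$$\chi(\ell^*)-\chi(\ell)=\int_\ell^{\ell^*}\bigl(1-\psi(z)\bigr)\frac{dz}{z}\ \ge\ \bigl(1-\psi(\ell^*)\bigr)\log\frac{\ell^*}{\ell}$$

for either order of $\ell$ and $\ell^*$. Subtracting from (11) its value at $p^*$, we find

$$\sum_eu_eg_e\ \ge\ \sum_R\Bigl[s_R(U_R-U_R^*)+f_R\bigl(1-\psi(\ell_R^*)\bigr)\log\frac{\ell_R^*}{\ell_R}\Bigr].$$

When (9) is added to the right side, the terms containing $\psi$ cancel, leaving exactly $F(p)-F(p^*)$. Together with (10), this proves

$$V(p)-V(p^+)\ \ge\ F(p^+)-F(p^*).\tag{12}$$

The deficits are nonincreasing, so summing (12) gives $t\Delta_t\le V(p^{(0)})$.

It remains to bound $V(p^{(0)})$ by observable quantities. Let

$$\kappa=\max_e n_e/s_e\le n,\qquad \Lambda=\min\{\kappa,\ d\log\kappa\}.$$

Since $\chi\le1$, equation (11) at $p^*$ gives $\sum_es_eu_e^*=\sum_Rs_RU_R^*\le n$. If $x_e^*>0$, then $n_e=\sum_{R\ni e}\lambda_R^*\le(n_e-s_e)/x_e^*$, so $u_e^*\le\log\kappa$. As $\sum_en_e\le nd$, these two facts imply $\sum_en_eu_e^*\le n\Lambda$. Finally, $D(x_e^*,z)\le2z+u_e^*\log(1/z)$, and hence

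$$V(p^{(0)})\le 2nd\max_e x_e^{(0)}+n\Lambda\log\frac1{\min_e x_e^{(0)}}.\tag{13}$$

### C. Sharpness

Fix $d\ge2$ and $t\ge\log d$, and put $\varepsilon=1/\lceil t/\log d\rceil$ and $m=2/\varepsilon$. Send $m$ probes on the route $R=(1,\dots,d)$, half of which are lost. Send $\varepsilon m$ probes on $(2,\dots,d)$, none of which is lost. These routes occur in the perfect-correlation model. Here $\kappa=2$, and $p^*=(\frac12,1,\dots,1)$ fits the data exactly.

Start with equal loss rates. For $i\ge2$, (5) gives $x_i^{(t)}=(1+\varepsilon)^{-t}x_1^{(t)}\ge x_1^{(t)}/d$. At time $t$ we therefore have $\sum_{i\ge2}u_i\ge\frac13\sum_{i\ge1}x_i\ge\ell_R/3$. Treating $\ell_R<1/4$ and $\ell_R\ge1/4$ separately,

$$\Delta_t=mK(\tfrac12\|\ell_R)+\varepsilon m\sum_{i\ge2}u_i\ \ge\ \frac{\varepsilon m}{12}\ \ge\ \frac{n\log d}{48t}.$$

We have now established our main result.

**Theorem 2.** *For any routes and data with all edges live, any interior start, any MLE $p^*$ and all $t\ge1$, the all-edge algorithm satisfies*

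$$\Delta_t\le\frac1t\sum_en_e\,D\bigl(x_e^*,x_e^{(0)}\bigr).$$

*In particular, if $x_e^{(0)}=1/(2d)$ for all $e$, then*

$$\frac{\Delta_t}{n}\le\frac{1+\min\{\kappa,\ d\log\kappa\}\,\log 2d}{t}.$$

*Conversely, for each $d\ge2$ and $t\ge\log d$ there is a problem with $\kappa=2$ on which $\Delta_t/n\ge(\log d)/(48t)$ from every interior start with equal coordinates.*

## V. EXPONENTIAL SLOWDOWN OF THE FIRST-DROP ALGORITHM

In the first-drop algorithm, the step at an edge shrinks when more probes are believed to reach that edge. We use this to build a tree on which $k$ estimated loss rates collapse toward zero and then recover one at a time. Each recovery slows the next.

In this section $k$ is large, and asymptotic notation is uniform in the edge and the iteration. We write $p(e)$, $g(e)$, and so on, in place of subscripts.

### A. Construction

Take a path of edges $b_0,a_1,b_1,\dots,a_k,b_k$ leading down from the sender. Attach a receiver edge $w_j$ below each $b_j$, a receiver edge $y_j$ below each $a_j$, and one more receiver edge $y_{k+1}$ below $b_k$. This binary tree has $4k+3$ edges. We use the perfect-correlation model.

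Let $\theta=k^{-12}$ and $c_j=2(k+1-j)$. The starting point is

$$p(b_j)=p(y_j)=\tfrac12,\qquad p(a_j)=\theta,\qquad p(w_0)=k^{-10},\qquad p(w_j)=\frac{c_j}{c_j+1}\quad(j\ge1).$$

There are four families of *heavy* routes.

| Route | Range | Nominal number of probes |
|---|---|---|
| $Z_0=(b_0,w_0)$ | | $k^{140}$ |
| $Z_j=(a_j,b_j,w_j)$ | $1\le j\le k$ | $k^{35}$ |
| $P_j=(b_j,a_{j+1},y_{j+1})$ | $1\le j<k$ | $k^{23}$ |
| $Y_j=(y_j)$ | $1\le j\le k+1$ | $k^{23}$ |

Let $n_R$ be the nominal number rounded up to a multiple of the denominator of $q_R^{(0)}$, which is $O(k^{13})$. Set $s_R=n_Rq_R^{(0)}$. The start then fits the heavy routes exactly, and each has $s_R\ge k^{11}/4$.

The remaining routes are *light*.

| Route | $s_R$ | $f_R$ |
|---|---|---|
| $P_0=(b_0,a_1,y_1)$ | $k+1$ | $k^{16}$ |
| $W_0=(w_0)$ | $k^4$ | $k^4$ |
| $W_j=(w_j)$, $1\le j\le k$ | $k+1-j$ | $1$ |

The equations $q_R=s_R/n_R$ for all routes have exactly one solution. In it, $p(y_j)=p(w_0)=\frac12$, $p(b_0)=k^{-10}$ and $p(a_1)\sim2k^{-5}$. For $j\ge1$,

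$$p(w_j)=\frac{c_j}{c_j+2},\qquad p(a_{j+1})=\frac{c_j+1}{c_j+2}\,p(a_j),\qquad p(b_j)=\frac{\theta\,(c_j+2)}{2(c_j+1)\,p(a_j)} .$$

It follows that $k^{-6}\le p(a_j)\le3k^{-5}$ and $0<p(b_j)\le k^{-6}$. Thus the MLE is unique and interior, and it fits all the data exactly.

### B. Estimates Valid at Every Iteration

Up to a constant, $F$ is the sum of the terms $n_RK(q_R^{(0)}\|q_R)$ for heavy routes and the terms of (1) for light routes. All these terms are nonnegative, and their initial sum is at most $B=11k^4\log k$. Hence each term stays below $B$, and the total decrease of $F$ is at most $B$.

Write $\simeq$ for equality up to a factor $1+O(k^{-3})$. The third bound of (7) gives $q_R\simeq q_R^{(0)}$ on heavy routes. Therefore $p(y_j)\simeq\frac12$ and $p(b_0)p(w_0)\simeq k^{-10}/2$, and for $j\ge1$,

$$p(b_j)p(a_{j+1})\simeq\frac\theta2,\qquad p(a_j)p(b_j)p(w_j)\simeq\frac\theta2\,\frac{c_j}{c_j+1}.\tag{14}$$

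In particular $p(a_j)\ge\theta/4$. Dividing these relations gives

$$p(a_{j+1})\simeq\Bigl(1+\frac1{c_j}\Bigr)p(a_j)p(w_j)\qquad(1\le j<k),\tag{15}$$

$$p(w_j)\simeq\frac{c_j}{c_j+1}\,\frac{p(b_{j-1})}{p(b_j)}\qquad(2\le j\le k).\tag{16}$$

Since $k^{16}q(P_0)\le B$ and $p(b_0)\ge k^{-10}/3$, we have $p(a_1)=O(k^{-2}\log k)$. As $\prod_j(1+1/c_j)\le k+1$, relation (15) shows that $p(a_j)=o(1)$ for all $j$.

On a heavy route, $\lambda_R\simeq n_R$ and $s_R\simeq n_Rq_R$. Its contribution to (3) is thus $\simeq n_R\pi_{R,e}$, and $G_R=o(s_R)$. For $j\ge1$ the edge $b_j$ lies only on heavy routes, so

$$N(b_j)=(1+o(1))\bigl[k^{35}p(a_j)+k^{23}\mathbf 1_{\{j<k\}}\bigr],\qquad x^+(b_j)\le2x(b_j).\tag{17}$$

For $j\ge1$, call $b_j$ *dormant* if $x(b_j)\le k^{-3}$, and *active* otherwise. Define

$$h_0=\frac{k^{16}q(P_0)}{1-q(P_0)},\qquad h_j=\frac{p(w_j)}{x(w_j)}\quad(1\le j\le k),\qquad h_{k+1}=c_{k+1}=0 .$$

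For $2\le j\le k$, relation (16) implies

$$b_{j-1}\text{ dormant}\ \Rightarrow\ h_j\ge c_j-o(1),\qquad b_j\text{ dormant}\ \Rightarrow\ h_j\le c_j+o(1).\tag{18}$$

### C. Quiet Iterations

Call iteration $t$ *quiet* if $F_t-F_{t+1}\le k^{-106}$. At most $Bk^{106}\le k^{111}$ iterations are not quiet. In this subsection we fix a quiet iteration.

Let $e$ be $a_j$, $w_j$ or an active $b_j$, with $j\ge1$. Then $N(e)\le2k^{35}$ and $x(e)\ge1/(2k^{35})$. For $w_j$ the latter holds initially, and it persists because the lost probe on $W_j$ is always assigned to $w_j$. By (6) and (7), $2x(e)^2g(e)^2/N(e)\le k^{-106}$. Hence $g(e)^2\le4/k$.

Put $\Gamma_j=h_j-h_{j+1}-1$ for $0\le j\le k$. We have $G(P_0)=k+1-h_0$ and $G(W_j)=k+1-j-h_j$ for $j\ge1$. The heavy routes cancel in the identities

$$\Gamma_0=g(w_1)-g(a_1),\qquad \Gamma_j=g(b_j)-g(w_j)-g(a_{j+1})+g(w_{j+1})\quad(j\ge1),$$

where the last two terms are omitted for $j=k$. Consequently

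$$g(b_j)=\Gamma_j+o(1)\ \text{ for }j\ge1,\qquad \Gamma_j=o(1)\ \text{ if }j=0\text{ or }b_j\text{ is active}.\tag{19}$$

We deduce four properties.

1. *The active edges are $b_1,\dots,b_m$ for some $m\ge0$.* Otherwise there is a maximal run $b_i,\dots,b_l$ of active edges with $i\ge2$. By (18),
$$\sum_{j=i}^l\Gamma_j=h_i-h_{l+1}-(l+1-i)\ge(l+1-i)-o(1),$$
which contradicts (19).

2. *If $m\ge1$, then $p(b_0)<k^{-2}$.* By (18) and (19), $h_0=h_{m+1}+\sum_{j=0}^m(1+\Gamma_j)=O(k)$. On the other hand, $p(a_1)\ge\theta/4$ gives $h_0\ge k^4p(b_0)/12$.

3. *If $m+2\le j\le k$, then $x^+(b_j)/x(b_j)\le1-k^{-23}/3$.* Here (18) and (19) give $g(b_j)\ge1-o(1)$. Also $p(a_j)\simeq\theta/2$ by (14), so $N(b_j)\le2k^{23}$.

4. *If $j=m+1$ and $2\le j\le k$, then $x^+(b_j)/x(b_j)\le1+10k^{-22}$. If in addition $p(b_0)<k^{-8}$, the ratio is at most $1+4k^{-24}$.* By (18) and (19), $g(b_j)\ge-2k$. By (17), $N(b_j)\ge k^{23}/5$, which proves the first bound.

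   For the second, (19) gives $h_i\ge(m+1-i)/2$ for $0\le i\le m$. In particular $h_0\ge1$, and with $p(b_0)<k^{-8}$ this forces $p(a_1)\ge k^{-8}$. Furthermore,
$$\prod_{i=1}^mp(w_i)\ge\prod_{l=1}^m\frac{l}{l+2}=\frac2{(m+1)(m+2)}\ge k^{-2}.$$
   Now (15) gives $p(a_j)\ge(1-o(1))k^{-10}$, so $N(b_j)\ge k^{25}/2$.

### D. Waiting Times

Let $T_j$ be the first quiet iteration at which $b_j$ is active. These times are finite by Theorem 1 and nondecreasing in $j$ by Property 1.

Since $b_0$ is the first edge of $Z_0$, we have $N(b_0)\ge k^{140}$. By (6), (7) and the Cauchy–Schwarz inequality,

$$\bigl|p^{(t)}(b_0)-\tfrac12\bigr|^2\le \frac{tB}{2k^{140}} .$$

Property 2 therefore gives

$$T_1\ge\frac{k^{140}}{8B}=\frac{k^{136}}{88\log k}.\tag{20}$$

Call an iteration *transitional* if $k^{-8}\le p(b_0)<k^{-2}$. At such an iteration $p(w_0)\le k^{-2}$, and

$$g(w_0)-g(b_0)=G(W_0)-G(P_0)\ge(1-o(1))k^4 .$$

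So one edge $e\in\{b_0,w_0\}$ has $|g(e)|\ge k^4/3$. For this edge, $k^{130}/2\le N(e)\le2k^{140}$. Its step has size at most $\sqrt{B/(2N(e))}\le k^{-2}$, so both $p(e)$ and $p^+(e)$ are at most $2k^{-2}$. By the second bound of (7), $F$ decreases by at least

$$\frac{k^2x(e)^2g(e)^2}{4N(e)}=\Omega(k^{-130}).$$

There are thus $O(k^{134}\log k)$ transitional iterations.

Fix $2\le j\le k$, and add the increments of $\log x(b_j)$ before $T_j$. Property 3 applies at all quiet iterations before $T_{j-1}$. Property 3 or 4 applies at the other quiet iterations before $T_j$. By Property 2, the weaker bound in Property 4 is needed only at transitional iterations. For iterations that are not quiet we use (17). Altogether,

$$-3\log k\le\log x^{(T_j)}(b_j)\le-\tfrac13k^{-23}T_{j-1}+4k^{-24}T_j+O(k^{112}\log k).$$

By (20), both $\log k$ and the error term are $o(k^{-23}T_{j-1})$. It follows that

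$$T_j\ge \frac{k}{13}\,T_{j-1}.$$

Take $j=\lceil k/2\rceil$. For large $k$ we have $T_j>k^{k/3}+k^{111}+2$, so there is a quiet iteration $t$ with $k^{k/3}\le t<T_j$. At that time $b_j,\dots,b_k$ are dormant. For $j<i\le k$, (18) bounds the ratio of predicted to observed loss on $W_i$:

$$\frac{c_i/2+1}{h_i+1}\le\frac23+o(1).$$

Because the MLE fits exactly, $\Delta=\sum_Rn_RK(f_R/n_R\|\ell_R)$. By (7), each of these $\lfloor k/2\rfloor$ routes contributes at least $\omega(2/3)-o(1)>0.07$. Hence $\Delta_t>k/30$, and the same holds at all earlier times.

For the all-edge algorithm on this problem, $d=3$, $n\le2k^{140}$ and $\min_ex_e^{(0)}=1/(2k+1)$. So (13) gives $V(p^{(0)})=O(k^{140}\log^2k)$. The two algorithms therefore compare as follows.

**Theorem 3.** *For every sufficiently large $k$, the perfect-correlation model on a binary tree with $4k+3$ edges admits a data set of at most $2k^{140}$ probes, and a start with coordinates in $[k^{-12},\,1-1/(2k+1)]$, with the following properties.*

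*(a) The MLE is unique and interior, and it fits the data exactly.*

*(b) The first-drop algorithm has $\Delta_t>k/30$ for all $t\le k^{k/3}$.*

*(c) From the same start, the all-edge algorithm has $\Delta_t<1$ for all $t\ge k^{141}$.*

Conclusion (b) also holds when the $p_{i,2}$ are estimated, provided they start sufficiently close to one. Indeed, the face on which all $p_{i,2}=1$ is invariant, finitely many iterates depend continuously on the start, and enlarging the model cannot increase $\min F$.

## VI. EXTENSIONS AND CONCLUSIONS

From any interior start, both algorithms converge to an MLE without the interiority hypothesis of [11]. Only the all-edge algorithm has a polynomial worst-case guarantee. Theorems 1 and 2 use nothing beyond the product form of (1). They therefore also cover multiple senders, arbitrary fixed routing, and noisy-OR models with observed causes.

The example in Theorem 3 uses very high loss rates and a specially chosen start, and its exponents have not been optimized. We leave open whether the first-drop algorithm has a polynomial iteration bound when $\kappa$ is bounded or when the start is uniform.

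## APPENDIX: ASYMPTOTIC RATES

We prove Theorem 1(b). Along the trajectory, the $U_R$ of lossy routes stay in a compact subinterval of $(0,\infty)$. Taylor's formula at $\bar u$ shows that $\Delta$ lies between two positive constant multiples of

$$\sum_{R\text{ lossy}}(U_R-\bar U_R)^2+\sum_e\bar g_eu_e .\tag{21}$$

In particular, $|g_e-\bar g_e|\le C\sqrt\Delta$. By strict convexity of the terms for lossy routes, the MLEs form the polyhedron

$$\mathcal M=\Bigl\{u\ge0:\ U_R=\bar U_R\text{ for lossy }R,\ \ \sum_e\bar g_eu_e=0\Bigr\},$$

on which $g=\bar g$. Hoffman's theorem [7] bounds the distance to a nonempty polyhedron by a constant times the largest violation of its defining constraints. Thus $\operatorname{dist}(u,\mathcal M)\le C\sqrt\Delta$ along the trajectory.

Let $I=\{e:\bar x_e>0\}$. For $e\in I$ we have $x_e^{(t)}\ge c$, and for all $e$ we have $|u_e^{(t)}-\bar u_e|\le Cx_e^{(t)}$. Convexity and (4) give

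$$\Delta_t\le\sum_eg_e(u_e-\bar u_e)\le C\sum_ex_e|g_e|\le C\|p^{(t+1)}-p^{(t)}\| .$$

By Theorem 1(a), $\Delta_t$ is summable, and so is $|g_e^{(t)}|$ for $e\in I$.

*The support of the limit.* Take $u^\circ\in\mathcal M$, and put $v=u^\circ-\bar u$ and $J=\{e\notin I:u_e^\circ>0\}$. We show that $J$ is empty.

The vector $v$ sums to zero on every lossy route. So $\sum_ev_eg_e$ does not depend on $p$, and it equals $\sum_ev_e\bar g_e=0$. For $e\in J$ we have $\bar g_e=0$. Hence $e$ lies on a lossy route, $x_e^{(t)}>0$, and $g_e^2\le C\Delta$. For large $t$, (4) now gives

$$\sum_{e\in J}v_eN_e^{(t)}\log\frac{x_e^{(t)}}{x_e^{(t+1)}}\le\sum_{e\in J}v_eg_e^{(t)}+C\Delta_t\le\delta_t,\qquad \delta_t:=\sum_{e\in I}|v_eg_e^{(t)}|+C\Delta_t .$$

Since $N_e$ is Lipschitz and at least one, the quantity $A_t=\sum_{e\in J}v_eN_e^{(t)}\log(1/x_e^{(t)})$ satisfies

$$A_{t+1}\le\bigl(1+C\|p^{(t+1)}-p^{(t)}\|\bigr)(A_t+\delta_t).$$

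Both perturbations are summable, so $A_t$ is bounded. But $x_e^{(t)}\to0$ on $J$, so $J$ must be empty. Every MLE therefore has $u_e=0$ outside $I$.

*The rates.* Let $H=\sum_ex_eg_e^2$. Section IV-A showed that $H\le C(\Delta_t-\Delta_{t+1})$. Let $u^\circ$ be the point of $\mathcal M$ nearest to the current iterate. Since $u^\circ$ vanishes outside $I$, convexity and the Cauchy–Schwarz inequality give

$$\Delta_t^2\le\Bigl(\sum_eg_e(u_e-u_e^\circ)\Bigr)^2\le CH\Bigl(\Delta_t+\sum_{e\notin I}u_e\Bigr).\tag{22}$$

By the distance bound, $\sum_{e\notin I}u_e\le C\sqrt{\Delta_t}$. Hence $\Delta_t^{3/2}\le C(\Delta_t-\Delta_{t+1})$. As long as the deficits are positive, this gives $\Delta_{t+1}^{-1/2}\ge\Delta_t^{-1/2}+c$, and so $\Delta_t=O(t^{-2})$.

Suppose that some MLE has $g_e>0$ wherever $p_e=1$. Then $\bar g_e>0$ outside $I$, and (21) gives $\sum_{e\notin I}u_e\le C\Delta_t$. Now (22) yields $\Delta_{t+1}\le(1-c)\Delta_t$.

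Finally, (6) and (7) give $\|p^{(t+1)}-p^{(t)}\|^2\le C(\Delta_t-\Delta_{t+1})$. The length of the trajectory between times $t$ and $2t$ is therefore at most $C\sqrt{t\Delta_t}$. Summing over dyadic intervals proves both rates for the iterates.

## REFERENCES

[1] P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 16(2):531–547, 2005.

[2] H. Chen, J. Fan, and A. M.-C. So. A unified framework for iterate convergence of Bregman proximal methods. arXiv:2608.05536, 2026.

[3] I. Csiszár and G. Tusnády. Information geometry and alternating minimization procedures. *Statistics & Decisions*, Suppl. 1:205–237, 1984.

[4] A. P. Dempster, N. M. Laird, and D. B. Rubin. Maximum likelihood from incomplete data via the EM algorithm. *J. Roy. Statist. Soc. B*, 39(1):1–38, 1977.

[5] K. Deng, Y. Li, W. Zhu, and J. S. Liu. Fast parameter estimation in loss tomography for networks of general topology. *Ann. Appl. Statist.*, 10(1):144–164, 2016.

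[6] S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos, and A. Singh. Gradient descent can take exponential time to escape saddle points. In *Advances in Neural Information Processing Systems*, 2017.

[7] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 49(4):263–265, 1952.

[8] F. Kunstner, R. Kumar, and M. Schmidt. Homeomorphic-invariance of EM: Non-asymptotic convergence in KL divergence for exponential families via mirror descent. In *Proc. AISTATS*, 2021.

[9] S. Łojasiewicz. Une propriété topologique des sous-ensembles analytiques réels. In *Les Équations aux Dérivées Partielles*, pages 87–89. CNRS, Paris, 1963.

[10] X.-L. Meng and D. van Dyk. The EM algorithm: an old folk-song sung to a fast new tune. *J. Roy. Statist. Soc. B*, 59(3):511–567, 1997.

[11] R. D. Nowak and M. J. Coates. Unicast network tomography using the EM algorithm. Manuscript, Rice University, November 2001.

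[12] K. Saito, R. Nakano, and M. Kimura. Prediction of information diffusion probabilities for independent cascade model. In *Proc. KES*, 2008.

[13] Y. Vardi, L. A. Shepp, and L. Kaufman. A statistical model for positron emission tomography. *J. Amer. Statist. Assoc.*, 80:8–20, 1985.

[14] J. Vomlel. Noisy-or classifier. *Int. J. Intelligent Systems*, 21(3):381–398, 2006.

[15] C. F. J. Wu. On the convergence properties of the EM algorithm. *Ann. Statist.*, 11(1):95–103, 1983.

[16] B. Xi, G. Michailidis, and V. N. Nair. Estimating network loss rates using active tomography. *J. Amer. Statist. Assoc.*, 101:1430–1448, 2006.
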